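\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\textbf{SARD'S THEOREM FOR DIRECTIONAL MINIMA: SMOOTHNESS THRESHOLDS AND ORDERED PACKINGS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract:} We ask how smooth a function on $\R^n$ must be in order that its values at the local directional minima with respect to a positively spanning set $L$ form a null set. For finite $L$ we identify the threshold with the growth exponent of an ordered packing problem. It equals $n-1$ if $L$ contains two opposite directions, and it is never an integer otherwise. For a minimal positive basis it lies between $n-1/n$ and $n-c/(n\log n)$, and the lower bound is strict in the plane. The upper bound holds for every closed positively spanning set, so the Morse--Sard threshold $n$ can always be lowered.}

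\bigskip

\noindent{\small\textbf{Keywords:} directional minimality $\cdot$ Morse--Sard theorem $\cdot$ positive spanning sets $\cdot$ entropy}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 58K05 $\cdot$ 49J52 $\cdot$ 28A78 $\cdot$ 05D40}

\section{Introduction and notation}

Chelmu\c{s}, Durea and Florea \cite{CDF} introduced minimality with respect to a closed set $L$ of unit directions and derived optimality conditions for it. We consider a different question about this concept: how many values can a function take at its directional minima? The relevant sets $L$ are those which span the space positively \cite{Davis}. The finite ones are used in direct search methods, and $L=\{\pm e_1,\dots,\pm e_n\}$ gives the coordinatewise minima.

For such $L$, directional minima lie between local minima and critical points, and both extremes are well understood. The local minimum values of any function on $\R^n$ form a countable set; for local Pareto minimum values see \cite{DP}. The critical values form a null set for functions of class $C^n$ or $C^{n-1,1}$, and no lower H\"older class suffices. For functions of class $C^s$ they have dimension at most $n/s$. We refer to \cite{Whitney}, \cite{Morse}, \cite{Kucera}, \cite{Norton}, \cite{Bates}, \cite{Moreira}, \cite{FKR}, and to \cite{AFG} for a version with one-sided expansions of order $n$. As far as we know, nothing better was available for directional minima.

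We show that the threshold for directional minima is always smaller than $n$. For finite $L$ it is exactly the exponent of an ordered packing problem. It equals $n-1$ when $L$ contains two opposite directions, and otherwise it lies strictly between $n-1$ and $n$. When $L$ has the least possible number $n+1$ of elements, the gain over the Morse--Sard theorem is of order $1/n$, up to a logarithmic factor.

The main step is to bound the size of a subset of an $r$-dimensional grid of side $N$ which can be ordered increasingly along $r+1$ vectors with zero sum. The multidimensional Szemer\'edi theorem gives $o(N^r)$, but we need to save a power of $N$. The closest work known to us is that of Gowers and Long \cite{GL}, who saved a power in Loh's problem on $2$-increasing sequences of triples. That problem has different constraints, and our proof follows another route.

The paper is arranged as follows. The second section defines the threshold and the packing exponent, with examples which explain the setting. The third section is the main one. Its subsections relate the two numbers and estimate the exponent from below and from above, and the outcome is Theorem \ref{main}. The fourth section shows that the natural lower bound is not sharp in the plane. We end with some conclusions.

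\bigskip

Throughout, $X=\R^n$ is Euclidean, $n\ge2$, and $S_X$ is its unit sphere. Open and closed balls are written $B(x,\varepsilon)$ and $D(x,\varepsilon)$, and $d(x,A)$ is the distance from $x$ to $A$. For a nonempty closed set $L\subset S_X$ we put
\[
\cone L:=\{t\ell\mid t\ge0,\ \ell\in L\},\qquad
L^-:=\{u\in X\mid\langle u,\ell\rangle\le0,\ \forall\ell\in L\}.
\]
Thus $\cone L$ is a union of rays and need not be convex. The set $L$ is \emph{positively spanning} if $L^-=\{0\}$.

For $s=k+\theta$, with $k\ge1$ an integer and $0\le\theta<1$, the class $C^s$ consists of the $C^k$ functions $X\to\R$ whose derivatives of order $k$ are locally $\theta$-H\"older. For $\theta=0$ this is just $C^k$. Hausdorff dimension is denoted by $\dim$, ``null'' refers to Lebesgue measure, and logarithms are natural.

\section{The concepts under study}

We start from the scalar case of the notion in \cite{CDF}.

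\begin{df}
A point $\overline x$ is a local directional minimum of $f:X\to\R$ with respect to $L$ if it has a neighborhood $U$ such that $f(\overline x)\le f(x)$ for all $x\in U\cap(\overline x+\cone L)$. The set of these points is denoted by $\Min_Lf$.
\end{df}

If $f\in C^1$ and $\overline x\in\Min_Lf$, then $-\nabla f(\overline x)\in L^-$. So $\overline x$ is critical when $L$ is positively spanning. The next examples show why we assume positive spanning, differentiability and scalar values.

\begin{examp}
If $u\in L^-\setminus\{0\}$, then every point is a directional minimum of $f=-\langle u,\cdot\rangle$.
\end{examp}

\begin{examp}
Let $v\in S_X\setminus L$. For large $C$ the convex function $f(x)=Cd(x,\R v)-\langle v,x\rangle$ is nonnegative on $\cone L$. Hence $\R v\subset\Min_Lf$ and $f(\Min_Lf)=\R$.
\end{examp}

\begin{examp}
Let $L$ be finite and let $K\subset\R^p$, $2\le p\le n$, be a closed pointed convex cone. Choose a linear surjection $A:X\to\R^p$ which vanishes nowhere on $L$. Choose a linear automorphism $T$ which maps $-K$ into a narrow cone missing $A(L)$. Then $T^{-1}A(\cone L)\cap-K=\{0\}$. So every point of $X$ is a directional Pareto minimum of the surjection $T^{-1}A$, in the sense of \cite{CDF}.
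\end{examp}

We shall compare the following two numbers.

\begin{df}
The Sard threshold of a closed positively spanning set $L$ is
\[
\sigma(L):=\inf\{s\ge1\mid f(\Min_Lf)\text{ is null for every }f\in C^s\}.
\]
\end{df}

\begin{df}
A finite sequence $x_1,\dots,x_P$ is an $(L,\delta)$-packing if
\[
d(x_i-x_j,\cone L)\ge\delta\quad\text{whenever }i<j.
\]
Let $P_L(\delta)$ be the greatest length of an $(L,\delta)$-packing in $D(0,1)$. The packing exponent of $L$ is
\[
\alpha(L):=\limsup_{\delta\to0}\frac{\log P_L(\delta)}{\log(1/\delta)}.
\]
\end{df}

In words, the rays issuing from a point of a packing stay away from all the earlier points. This definition makes sense in any Euclidean space and does not require positive spanning. The exponent is unchanged if $D(0,1)$ is replaced by another ball, or if $\cone L$ is transformed by a linear isomorphism. Enlarging $L$ can only decrease $P_L$.

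\begin{pr}\label{elem}
Let $\Pi$ be the orthogonal projection onto a subspace $X_0$ of dimension $p\ge1$.

(i) If $L\subset X_0$ and $P^0_L$ is computed in $X_0$, then $P_L(\delta)\le C\delta^{p-n}P^0_L(\delta/2)$ for $\delta\le1$.

(ii) If $0\notin\Pi(L)$ and $L':=\{\Pi\ell/\|\Pi\ell\|\mid\ell\in L\}$, then $\alpha(L)\ge\alpha(L')+n-p$, where $\alpha(L')$ is computed in $X_0$. In particular, $\alpha(L)\ge n-1$ for finite $L$.
\end{pr}

\begin{pf}
(i) Partition the unit ball of $X_0^\perp$ into at most $C\delta^{p-n}$ sets of diameter at most $\delta/2$. The terms of a packing whose $X_0^\perp$-components lie in one of these sets project to an $(L,\delta/2)$-packing in $X_0$.

(ii) By compactness there is $b\in(0,1]$ with $d(z,\cone L)\ge b\|z\|$ for $z\in X_0^\perp$. Take an $(L',\delta)$-packing $(y_i)$, and a $\delta$-separated family $(z_j)$ of size comparable to $\delta^{p-n}$ in the unit ball of $X_0^\perp$. The points $y_i+z_j$, in lexicographic order, form an $(L,b\delta)$-packing. For the last assertion take a generic line as $X_0$.
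\end{pf}

\section{Sard theorems for directional minima}

\subsection{Reduction to the packing problem}

We use the criticality theorem of Morse \cite{Morse}, extended to nonintegral $s$ by Norton \cite{Norton}.

\begin{thm}\label{morse}
Let $f\in C^s$, $s\ge1$. The critical set of $f$ is a countable union of sets $A_j$ such that, for every $x\in A_j$, one has $|f(y)-f(x)|=O(\|y-x\|^s)$ as $y\to x$ in $A_j$. If $s$ is an integer, $O$ can be replaced by $o$.
\end{thm}

Let $A$ be a set of critical points covered by countably many $C^1$ hypersurfaces. It has $\sigma$-finite $(n-1)$-dimensional measure, so Theorem \ref{morse} and the usual covering argument give
\begin{equation}\label{hyp}
\dim f(A)\le\frac{n-1}{s},\qquad\text{and $f(A)$ is null if }s=n-1.
\end{equation}

\begin{pr}\label{up}
Let $L$ be closed and positively spanning, and let $f\in C^s$. Then
\[
\dim f(\Min_Lf)\le\frac{\max\{\alpha(L),n-1\}}{s}.
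\]
If $P_L(\delta)=O(\delta^{1-n})$ and $s=n-1$, then $f(\Min_Lf)$ is null.
\end{pr}

\begin{pf}
Let $k$ be the integer part of $s$. Consider a critical point at which some derivative of order between $2$ and $k$ is nonzero. At this point some partial derivative $g\in C^1$ of $f$ satisfies $g=0$ and $\nabla g\ne0$. Hence (\ref{hyp}) applies to the set of these points.

At the remaining points of $\Min_Lf$ all derivatives of orders $1,\dots,k$ vanish. These points form a countable union of sets $A$ with the following property: for some $\rho\in(0,1)$, the diameter of $A$ is at most $\rho/2$, and each $x\in A$ minimizes $f$ on $D(x,\rho)\cap(x+\cone L)$. Fix such a set and put
\[
\omega(\delta):=\sup\{|f(z)-f(x)|\mid x\in A,\ \|z-x\|\le\delta\}.
\]
By Taylor's formula $\omega(\delta)=O(\delta^s)$, and $\omega(\delta)=o(\delta^s)$ if $s$ is an integer.

Let $\delta\le\rho/2$, and let $x_1,\dots,x_P\in A$ satisfy $f(x_j)>f(x_i)+\omega(\delta)$ for $i<j$. This sequence is an $(L,\delta)$-packing. Otherwise there would be $i<j$ and $z\in x_j+\cone L$ with $\|z-x_i\|<\delta$, whence
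\[
f(x_j)\le f(z)\le f(x_i)+\omega(\delta).
\]
So $P\le P_L(\delta)$. Taking $P$ maximal, we cover $f(A)$ by at most $P_L(\delta)$ intervals of length $2\omega(\delta)$. Both assertions follow.
\end{pf}

For the converse we use a construction in the spirit of Whitney \cite{Whitney}. The function is a sum of nested wells, whose depths follow the order of a packing.

\begin{pr}\label{wells}
For every $s\ge1$,
\[
\sup_{f\in C^s}\dim f(\Min_Lf)\ge\min\{1,\alpha(L)/s\}.
\]
If $s<\alpha(L)$, then $f(\Min_Lf)$ contains an interval for some $f\in C^s$.
\end{pr}

\begin{pf}
Let $x_1,\dots,x_P$ be an $(L,\delta)$-packing in $D(0,1)$, with $\delta\le1$. Put $\lambda:=\delta/8$ and $q:=\min\{1/P,\lambda^s/2\}$. For a finite or infinite word $w$ over $\{1,\dots,P\}$ let $a_w:=\sum_i\lambda^{i-1}x_{w_i}$, and let $w|j$ be its initial part of length $j$.

If $w$ has length $j$, put $B_w:=B(a_w,3\lambda^j)$. For $j\ge2$ this ball is contained in $B_{w|j-1}$. Two words which differ only in their last letter give centers at distance at least $8\lambda^j$. Hence the balls of each generation are pairwise disjoint.

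Take a smooth $\chi:X\to[0,1]$, equal to $1$ on $D(0,2)$ and supported in $B(0,3)$. Define
\[
g_j(x):=\sum_{w\text{ of length }j}(P-w_j)\,\chi\Big(\frac{x-a_w}{\lambda^j}\Big),
\qquad f:=-\sum_{j\ge1}q^jg_j.
\]
The $C^s$ norm of $g_j$ is $O(P\lambda^{-js})$, so $f\in C^s$.

Let $w$ be infinite and $x:=a_w$. Then $\|x-a_{w|j}\|\le2\lambda^j$, so $g_j(x)=P-w_j$ for all $j$. We claim that $f(z)\ge f(x)$ for all $z\in x+\cone L$. If $z\ne x$, let $j$ be the first index with $z\notin B_{w|j}$. For $i<j$ we have $g_i(z)\le g_i(x)$. If $z$ lies in no ball of generation $j$, then $g_i(z)=0$ for $i\ge j$ and the claim holds.

Otherwise $z\in B_{w'}$, where $w'$ differs from $w|j$ only in its last letter. Then $d(x_{w'_j}-x_{w_j},\cone L)<5\lambda<\delta$, which forces $w'_j>w_j$. Since $Pq\le1$,
\[
\sum_{i\ge j}q^ig_i(z)\le q^j(P-w_j-1)+\frac{(P-1)q^{j+1}}{1-q}\le q^jg_j(x),
\]
and the claim holds again.

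Therefore $f(\Min_Lf)$ contains all the numbers $-\sum_{j\ge1}d_jq^j$ with $d_j\in\{0,\dots,P-1\}$. They form a self-similar set of dimension $\log P/\log(1/q)$, which is $[-1,0]$ if $q=1/P$. Now take $P=P_L(\delta)$ and let $\delta\to0$ along a sequence realizing $\alpha(L)$.
\end{pf}

\subsection{Lower estimates using projected grids}

A cubical grid is the standard example in the joints problem \cite{GK}; its connection with Loh's problem was observed in \cite{TWY}. Here we project such a grid at random.

\begin{pr}\label{grid}
Let $L=\{\ell_1,\dots,\ell_m\}$ and $2\le p\le\min\{m,n\}$. If any $p$ elements of $L$ are linearly independent, then
\[
\alpha(L)\ge n-1+\frac{p-1}{m-1}.
\]
\end{pr}

\begin{pf}
A generic projection onto a $p$-dimensional subspace preserves the hypothesis. By Proposition \ref{elem} (ii) we may thus assume $p=n$.

Fix $\gamma>(m-1)/(n-1)$, take a large integer $k$ and put $\delta:=k^{-\gamma}$. Let $t_1,\dots,t_m$ be independent and uniform in $[1,2]$, and put
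\[
x(u):=\frac1k\sum_ju_jt_j\ell_j,\qquad u\in\Z^m.
\]
Fix $i$ and $u\notin\Z e_i$. The event $d(x(u),\R\ell_i)<\delta$ does not depend on $u_i$. Let $S$ be a set of at most $n-1$ indices $j\ne i$ with $u_j\ne0$. The vectors $\ell_j$, $j\in S$, are independent modulo $\ell_i$. Once the other variables are fixed, the event therefore confines each $t_j$, $j\in S$, to an interval of length $Ck\delta/|u_j|$.

Take $S$ as large as possible, and sum over $i$ and over all nonzero $(u_j)_{j\ne i}$ with $|u_j|<k$. The total probability is
\[
O\big(k\delta\log k+k^{m-n}(k\delta\log k)^{n-1}\big)=o(1).
\]
So we can fix $t_1,\dots,t_m$ for which none of these events occurs.

Order the points $x(u)$, $u\in\{1,\dots,k\}^m$, lexicographically in $u$. Suppose that $u'\ne u$ and that $x(u')-x(u)$ is at distance less than $\delta$ from $\R_+\ell_i$. Then $u'-u=ae_i$ for a nonzero integer $a$, and $a>0$ because $\delta<1/k$. Thus $u'$ comes after $u$. We have obtained an $(L,\delta)$-packing of length $k^m$ in $D(0,2m)$, so $\alpha(L)\ge m/\gamma$. Let $\gamma$ decrease to $(m-1)/(n-1)$.
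\end{pf}

\subsection{Upper estimates using entropy}

Let $r\ge2$ and let $v_0,\dots,v_r\in\R^r$ be the vertices of a regular simplex inscribed in the unit sphere. Then
\begin{equation}\label{frame}
\sum_{i=0}^rv_i=0,\qquad\sum_{i=0}^r\langle x,v_i\rangle^2=\frac{r+1}r\|x\|^2.
\end{equation}
Let $\Lambda:=\sum_i\Z v_i$, and let $\pi_i$ be the orthogonal projection onto $v_i^\perp$. For a random vector $\xi$ we write $\xi_i:=\langle\xi,v_i\rangle$.

\begin{df}
A finite set $A\subset\Lambda$ is acyclic if it has a linear order $\prec$ such that $x\prec x+tv_i$ whenever $t>0$, $0\le i\le r$ and both points belong to $A$.
\end{df}

We write $H$, $h$, $I$ and $\KL$ for entropy, differential entropy, mutual information and relative entropy. Their standard properties \cite{CT} are used freely. They include the chain rule, Gibbs' inequality, the maximality of Gaussian entropy, and the bounds
\[
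\|p-q\|_1^2\le2\KL(p\|q),\qquad\int(\sqrt p-\sqrt q)^2\le\KL(p\|q).
\]
We also need the formula of Guo, Shamai and Verd\'u \cite{GSV} and a consequence of Talagrand's transportation inequality \cite{Tal}.

\begin{thm}\label{cited}
(i) If $\xi$ takes finitely many values in $\R^r$, $Z$ is an independent standard Gaussian vector and $u>0$, then
\[
I(\xi;\xi+uZ)=\frac12\int_0^{1/u^2}\E\big\|\xi-\E(\xi\mid\sqrt t\,\xi+Z)\big\|^2dt.
\]

(ii) If $\gamma$ is a Gaussian law on $\R$ of variance $u^2$, $\rho$ is a probability law and $g$ is $1$-Lipschitz, then $|\int g\,d\rho-\int g\,d\gamma|\le u\sqrt{2\KL(\rho\|\gamma)}$.
\end{thm}

We record three auxiliary inequalities.

\begin{pr}\label{aux}
(i) In the setting of Theorem \ref{cited} (i),
\[
I(\xi;\xi+uZ)\ge\frac r{r+1}\sum_{i=0}^rI(\xi;\xi+uZ\mid\pi_i\xi).
\]

(ii) If $\KL(\mathbb P\|\mathbb Q)\le\kappa$ and $|g|\le1$, then
\[
|\E_{\mathbb Q}g-\E_{\mathbb P}g|\le\kappa+2\sqrt{\kappa\,\E_{\mathbb P}g^2}.
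\]
If also $g\ge0$, then $\E_{\mathbb P}g\le2\E_{\mathbb Q}g+6\kappa$.

(iii) Let $\Phi$ and $\zeta$ be bounded nondecreasing functions on the probability space $(0,1)$, with $0\le\Phi\le1$. Then
\[
\Cov(\Phi,\zeta)\ge\Var(\Phi)\,\min_{a\in\R}\E|\zeta-a|.
\]
\end{pr}

\begin{pf}
(i) Put $S_t:=\sqrt t\,\xi+Z$. By (\ref{frame}),
\[
\E\|\xi-\E(\xi\mid S_t)\|^2=\frac r{r+1}\sum_i\E\Var(\xi_i\mid S_t)
\ge\frac r{r+1}\sum_i\E\Var(\xi_i\mid S_t,\pi_i\xi).
\]
Integrate, and apply Theorem \ref{cited} (i) to $\xi$ and to its conditional laws given $\pi_i\xi$.

(ii) For densities $p,q$ one has $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$. The Cauchy--Schwarz inequality gives the first bound. The second follows because $2\sqrt{\kappa\E_{\mathbb P}g^2}\le2\kappa+\frac12\E_{\mathbb P}g$ when $0\le g\le1$.

(iii) Let $M$ be the minimum, which is attained at a median. The function $G(p):=\int_{1-p}^1(\zeta-\E\zeta)$ is concave, vanishes at $0$ and $1$, and satisfies $G(1/2)=M/2$. Hence $G(p)\ge Mp(1-p)$, which is the assertion for $\Phi=1_{(1-p,1)}$. In general $\Phi=\int_0^11_{\{\Phi>a\}}\,da$, and it suffices to note that the covariance is linear in $\Phi$ and the variance is convex.
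\end{pf}

To bound acyclic sets we maximize an entropy functional and compare the maximizer with its conditioned versions. This strategy appears in \cite{GGMT}, and conditioning on Gaussian observations is the mechanism of Eldan's stochastic localization \cite{Eldan}. Here it shows that a widely spread maximizer is nearly Gaussian along lines. The relation $\sum v_i=0$ then forces the local rank of a point in the order $\prec$ to be nearly constant along lines, and this contradicts maximality.

\begin{thm}\label{acyc}
There is an absolute constant $c>0$ such that every acyclic set $A\subset\Lambda\cap D(0,N)$, $N\ge1$, satisfies
\[
|A|\le C_rN^{\,r-c/(r\log r)},
\]
where $C_r$ depends only on $r$.
\end{thm}

\begin{pf}
Let $\varepsilon\in(0,1/100)$ be an absolute constant, fixed at the end of the proof. All constants in $O(\cdot)$ are absolute. Put
\[
\tau:=\frac\varepsilon r,\quad\tau_0:=\frac\tau4,\quad\tau_1:=\sqrt{\tau^2+\tau_0^2},\quad
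\eta:=\frac{\varepsilon}{10r\log(1/\tau_0)},\quad\beta:=\frac12-\eta.
\]
For a probability measure $\nu$ on $A$ and a random point $\xi$ with law $\nu$, define $V(\nu):=r^{-1}\E\|\xi-\E\xi\|^2$ and
\[
J(\nu):=\frac1{r+1}\sum_{i=0}^rH(\xi\mid\pi_i\xi)-\frac{H(\xi)}{2r}-\frac\beta2\log(1+V(\nu)).
\]
By compactness $J$ has a maximizer $\mu$. We claim that $V(\mu)$ is bounded in terms of $r$ alone.

Assume the claim. By Gibbs' inequality, the entropy of $\mu$ is at most $rV(\mu)+\sup_a\log\sum_{x\in\Lambda}e^{-\|x-a\|^2}$. Hence $J\le C_r$ everywhere. Since $\pi_i\Lambda$ is a lattice of rank $r-1$, we have $|\pi_iA|\le C_rN^{r-1}$. Evaluating $J$ at the uniform measure gives, with a new constant,
\[
\Big(1-\frac1{2r}\Big)\log|A|\le(r-1+\beta)\log N+C_r
=\Big(r-\frac12-\eta\Big)\log N+C_r.
\]
So $|A|\le C_rN^{r-\eta}$, which proves the theorem.

To prove the claim, suppose that $V_*:=V(\mu)$ is large. From now on $\xi$ has law $\mu$. Translate and dilate $A$ so that $\E\xi=0$ and $V(\mu)=1-\tau_0^2$. Up to an additive constant, the last term of $J$ becomes $-\frac\beta2\log(\omega+V(\nu))$, where $\omega:=(1-\tau_0^2)/V_*$. Below, $o(1)$ tends to $0$ with $\omega$, uniformly in $A$. Take standard Gaussian vectors $Z,Z'$ such that $\xi,Z,Z'$ are independent, and put
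\[
W:=\xi+\tau_0Z,\qquad Y:=W+\tau Z'.
\]
Let $\nu_w$ and $\mu_y$ be the laws of $\xi$ given $W=w$ and given $Y=y$, respectively.

\medskip\noindent\emph{Step 1: the vector $W$ is nearly Gaussian.}
Let $(S,u)$ be either $(W,\tau_0)$ or $(Y,\tau_1)$, and let $\mu^S$ be the law of $\xi$ given $S$. Put
\[
\Gamma:=\frac12\log\Big(1+\frac{V(\mu)}{u^2}\Big),\qquad
\overline I:=\frac1{r+1}\sum_iI(\xi;S\mid\pi_i\xi).
\]
Then $\Gamma\le\log(1/\tau_0)$, with equality for $S=W$. Proposition \ref{aux} (i) and the maximality of Gaussian entropy give $r\overline I\le I(\xi;S)\le r\Gamma$. Estimating $\xi$ by the best multiple of $S$ gives $\E V(\mu^S)\le e^{-2\Gamma}V(\mu)$. By Jensen's inequality,
\[
0\le J(\mu)-\E J(\mu^S)\le\overline I-\frac{I(\xi;S)}{2r}-\beta\Gamma+o(1)
\le\eta\Gamma-\frac12(\Gamma-\overline I)+o(1).
\]
For $S=Y$ and small $\omega$ this yields
\begin{equation}\label{near}
J(\mu)-\E J(\mu_Y)\le\varepsilon/r.
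\end{equation}
For $S=W$ it yields $(r+1)(\Gamma-\overline I)\le\varepsilon$.

Let $\kappa_i$ be the expected relative entropy, with respect to $N(0,1)$, of the law of $W_i$ given $\pi_i\xi$. Then
\begin{align*}
\kappa_i&=-h(W_i\mid\pi_i\xi)+\tfrac12\log(2\pi)+\tfrac12\E W_i^2,\\
I(\xi;W\mid\pi_i\xi)&=h(W_i\mid\pi_i\xi)-\tfrac12\log(2\pi e\tau_0^2).
\end{align*}
Since $\E\|W\|^2=r$, relation (\ref{frame}) gives $\sum_i\kappa_i=(r+1)(\Gamma-\overline I)$. Let $p_W$ be the density of $W$ and $\gamma$ the standard Gaussian density on $\R^r$. In the same way, $\KL(p_W\|\gamma)=r\Gamma-I(\xi;W)\le r(\Gamma-\overline I)$. Therefore
\begin{equation}\label{gauss}
\sum_i\kappa_i\le\varepsilon,\qquad\KL(p_W\|\gamma)\le\varepsilon.
\end{equation}

\medskip\noindent\emph{Step 2: a variance inequality.}
Let $\nu$ be any probability measure on $A$ and let $\varphi:A\to[0,1]$. Put $g:=(\varphi-\E_\nu\varphi)/2$, $\nu^\pm:=(1\pm g)\nu$ and
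\[
\psi(t):=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].
\]
The mean of the entropies of $\nu^+$ and $\nu^-$ is the entropy of $\nu$ minus $\E_\nu\psi(g)$. The same holds for their images under $\pi_i$, with $g$ replaced by $g_i:=\E_\nu(g\mid\pi_i)$. As $1\le\psi''\le4/3$ on $[-\frac12,\frac12]$,
\[
\E_\nu\psi(g)\ge\tfrac18\Var_\nu\varphi,\qquad
\E_\nu\psi(g)-\E_\nu\psi(g_i)\le\tfrac16\E_\nu\Var_\nu(\varphi\mid\pi_i).
\]
The function $\log(\omega+V(\cdot))$ is concave. So $J(\mu)\ge\frac12(J(\nu^+)+J(\nu^-))$ implies
\begin{equation}\label{poinc}
\tfrac1{16}\Var_\nu\varphi\le r\big(J(\mu)-J(\nu)\big)+\tfrac16\sum_i\E_\nu\Var_\nu(\varphi\mid\pi_i).
\end{equation}

\medskip\noindent\emph{Step 3: the local rank.}
For $y\in\R^r$ let $\lambda_y:=\E\,\nu_{y+\tau Z}$, a probability measure on $A$. Let $U$ be uniform in $[0,1]$ and independent of everything else. Define
\begin{align*}
\varphi(x,y)&:=\lambda_y(\{x'\mid x'\prec x\})+\tfrac12\lambda_y(\{x\}),\\
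\Phi&:=\lambda_Y(\{x'\mid x'\prec\xi\})+U\lambda_Y(\{\xi\}).
\end{align*}
The function $\varphi(x,\cdot)$ is a Gaussian average, at scale $\tau$, of a function with values in $[0,1]$. So it is smooth and $\|\nabla_y\varphi\|\le1/\tau$.

Apply (\ref{poinc}) to $\mu_Y$ and $\varphi(\cdot,Y)$, take expectations and use (\ref{near}). Replacing $\varphi(\xi,Y)=\E(\Phi\mid\xi,Y)$ by $\Phi$ adds the same nonnegative number to each expected conditional variance, and so preserves the inequality. Thus
\begin{equation}\label{key}
\tfrac1{16}\E\Var(\Phi\mid Y)\le\varepsilon+\tfrac16\sum_i\E\Var(\Phi\mid Y,\pi_i\xi).
\end{equation}

Let $p_Y$ and $\gamma_\tau$ be the densities of $Y$ and $\tau Z$. Since $p_Y(y)\mu_y=\int\nu_w\,p_W(w)\gamma_\tau(y-w)\,dw$, we have
\begin{align*}
\E\|\mu_Y-\lambda_Y\|_1&\le\iint|p_W(w)-p_Y(y)|\,\gamma_\tau(y-w)\,dw\,dy\\
&\le\|p_W-\gamma\|_1+\Delta+\|p_Y-\gamma\|_1,
\end{align*}
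where $\Delta:=\E\|\gamma(\cdot+\tau Z)-\gamma\|_1\le\tau\sqrt r\le\varepsilon$. Also $\|p_Y-\gamma\|_1\le\|p_W-\gamma\|_1+\Delta$. By (\ref{gauss}), $\E\|\mu_Y-\lambda_Y\|_1=O(\sqrt\varepsilon)$.

If the law of $\xi$ given $Y$ were $\lambda_Y$, then $\Phi$ would be conditionally uniform in $[0,1]$. The conditional variance is the minimum of $\E((\Phi-a)^2\mid Y)$ over $a\in[0,1]$, so it is at least $\frac1{12}-\|\mu_Y-\lambda_Y\|_1$. Hence
\begin{equation}\label{large}
\E\Var(\Phi\mid Y)\ge\tfrac1{12}-O(\sqrt\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 4: use of the relation $\sum v_i=0$.}
Fix $i$ and put $R:=(\pi_i\xi,\pi_iY)$. Conditioning on $(R,Y_i)$ is the same as conditioning on $(Y,\pi_i\xi)$. Let $\mathbb P_i$ be the law of $(R,W_i,Y_i)$. Let $\mathbb Q_i$ be the law under which $R$ keeps its distribution, $W_i$ is $N(0,1)$, $Y_i-W_i$ is $N(0,\tau^2)$, and these three variables are independent. Given $\pi_i\xi$, the vector $\pi_iY$ is independent of $(W_i,Y_i)$. So $\KL(\mathbb P_i\|\mathbb Q_i)=\kappa_i$.

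Using the original distribution, define three functions of $(R,Y_i)$:
\begin{align*}
q_i&:=\E(\varphi(\xi,Y)\mid R,Y_i),\\
a_i&:=\tau\tau_1^{-2}\Cov(\Phi,\xi_i\mid R,Y_i),\\
b_i&:=\tau\,\E(\langle\nabla_y\varphi(\xi,Y),v_i\rangle\mid R,Y_i).
\end{align*}
The covariance is unchanged if $\Phi$ is replaced by $\varphi(\xi,Y)$. Given $R$ and $Y_i=t$, the point $\xi$ lies on a fixed line parallel to $v_i$, with weights proportional to
\[
\mu(\{x\})\exp\big(-(t-\langle x,v_i\rangle)^2/(2\tau_1^2)\big).
\]
Differentiation gives $\tau\,\partial q_i/\partial t=a_i+b_i$. As $0\le q_i\le1$, Gaussian integration by parts yields $\E_{\mathbb Q_i}(a_i+b_i)\le\tau$.

By (\ref{frame}) and the gradient bound,
\[
|b_i|\le1,\qquad\sum_i\E b_i=0,\qquad\sum_i\E b_i^2\le2.
\]
Proposition \ref{aux} (ii), the Cauchy--Schwarz inequality and (\ref{gauss}) now give
\begin{equation}\label{cov}
\sum_i\E_{\mathbb Q_i}a_i\le(r+1)\tau+\sum_i\Big(\kappa_i+2\sqrt{\kappa_i\,\E b_i^2}\Big)=O(\sqrt\varepsilon).
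\end{equation}

\medskip\noindent\emph{Step 5: use of acyclicity.}
Given $(R,Y_i)$, both $\Phi$ and $\xi_i$ are nondecreasing functions of the lexicographically ordered pair $(\xi,U)$. This is because $\prec$ increases along $v_i$. By Proposition \ref{aux} (iii), for every value of $(R,Y_i)$,
\begin{equation}\label{mono}
a_i\ge\tau\tau_1^{-2}M_i\Var(\Phi\mid R,Y_i)\ge0,
\end{equation}
where $M_i:=\min_a\E(|\xi_i-a|\mid R,Y_i)$.

We bound $M_i$ from below. Under $\mathbb Q_i$, the law of $W_i$ given $(R,Y_i)$ is Gaussian with variance $\tau^2/(1+\tau^2)$. By the chain rule and Markov's inequality, the true conditional law has relative entropy at most $1/50$ with respect to it, outside an event of $\mathbb P_i$-probability at most $50\kappa_i$. Outside this event Theorem \ref{cited} (ii) gives
\[
\min_a\E(|W_i-a|\mid R,Y_i)\ge\frac\tau{\sqrt{1+\tau^2}}\Big(\sqrt{2/\pi}-\frac15\Big)\ge\frac\tau2.
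\]
Given $(\xi,Y)$, the variable $W_i$ is Gaussian with mean $(\tau^2\xi_i+\tau_0^2Y_i)/\tau_1^2$ and variance at most $\tau_0^2$. So the left-hand side is at most $M_i+\tau_0$, and $M_i\ge\tau/4$.

Since $\tau_1^2=17\tau^2/16$, inequality (\ref{mono}) gives $\Var(\Phi\mid R,Y_i)\le\min\{1,5a_i\}$ outside the exceptional event. Apply Proposition \ref{aux} (ii) to $\min\{1,5a_i\}$, and then (\ref{gauss}) and (\ref{cov}):
\[
\sum_i\E\Var(\Phi\mid Y,\pi_i\xi)\le\sum_i\big(56\kappa_i+10\,\E_{\mathbb Q_i}a_i\big)=O(\sqrt\varepsilon).
\]
With (\ref{key}) and (\ref{large}), this gives $1/192\le O(\sqrt\varepsilon)$. We fix $\varepsilon$ so small that this is false. Then $\omega$ is bounded below in terms of $r$, which is the claim.
\end{pf}

We can now state the main result. A closed positively spanning set $L$ has $0$ in its convex hull. Let $r(L)+1$ be the least number of its elements whose convex hull contains $0$. By Carath\'eodory's theorem $1\le r(L)\le n$, and $r(L)=1$ exactly when $L$ contains two opposite directions.

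\begin{thm}\label{main}
There is an absolute constant $c>0$ such that every closed positively spanning set $L\subset S_X$ satisfies
\[
\sigma(L)\le n-\frac c{n\log n}.
\]
If, moreover, $L$ is finite, with $m$ elements, and $r:=r(L)$, then:

(i) $\sigma(L)=\alpha(L)$, and for every $s\ge1$,
\[
\sup_{f\in C^s}\dim f(\Min_Lf)=\min\{1,\sigma(L)/s\};
\]

(ii) if $L$ contains two opposite directions, then $\sigma(L)=n-1$, and $f(\Min_Lf)$ is null for every $f\in C^{n-1}$;

(iii) otherwise $\sigma(L)$ is not an integer, and
\[
n-1+\frac1{m-1}\le\sigma(L)\le n-\frac c{r\log r};
\]

(iv) if $m=n+1$, then
\[
n-\frac1n\le\sigma(L)\le n-\frac c{n\log n}.
\]
\end{thm}

\begin{pf}
For any closed positively spanning $L$, put $r:=r(L)$. Choose $L_0\subset L$ with $r+1$ elements and with $0$ in its convex hull. By minimality these elements are affinely independent, and $0$ is a combination of them with positive weights. So they span a subspace $X_0$ of dimension $r$.

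If $r=1$, then $\cone L_0=X_0$ and $P^0_{L_0}\equiv1$. Proposition \ref{elem} (i) gives $P_L(\delta)=O(\delta^{1-n})$. (A similar projection along a line of extremality occurs in \cite[Lemma 3.2]{AFG}.)

If $r\ge2$, a linear isomorphism of $X_0$ onto $\R^r$ carries the rays of $L_0$ to the rays $\R_+v_i$. Let $\rho$ be the covering radius of $\Lambda$. Take a $(\{v_0,\dots,v_r\},\delta)$-packing in the unit ball, dilate it by $3\rho/\delta$, and move each point to a nearest point of $\Lambda$. The result is a packing with parameter $\rho$. It is therefore an acyclic set of the same cardinality, contained in $D(0,3\rho/\delta+\rho)$. Theorem \ref{acyc} and Proposition \ref{elem} (i) give $\alpha(L)\le n-c/(r\log r)$.

We may assume $c\le1$. In both cases Proposition \ref{up} then gives the first assertion.

For finite $L$ we have $\alpha(L)\ge n-1$, so Propositions \ref{up} and \ref{wells} give (i). Assertion (ii) follows from the case $r=1$ and the last part of Proposition \ref{up}. The lower bound in (iii) is Proposition \ref{grid} with $p=2$. Finally, $n+1$ positively spanning vectors satisfy a linear relation which is unique up to a factor and has positive coefficients. So $r=n$ and any $n$ of them are independent. Proposition \ref{grid} with $p=n$ completes (iv).
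\end{pf}

\section{Three directions in the plane}

The grid gives the optimal exponent in the joints problem, so one might expect equality on the left in Theorem \ref{main} (iv). This fails for $n=2$. We amplify a small weighted configuration by taking products, a device used for $2$-comparable sets in \cite{GL}.

By linear invariance we may now take $v_0=(-1,-1)$, $v_1=(1,0)$, $v_2=(0,1)$ and $\Lambda=\Z^2$. The lines parallel to these vectors are the level sets of $\pi_0(a,b):=a-b$, $\pi_1(a,b):=b$ and $\pi_2(a,b):=a$.

\begin{examp}\label{eight}
Let $A$ consist of the following eight points, ordered from left to right.
\[
\begin{array}{c|cccccccc}
x&(1,2)&(-2,-1)&(0,-1)&(2,-1)&(2,2)&(2,4)&(-2,0)&(0,0)\\\hline
w_0&3&3&2&4&6&6&6&6\\
w_2&1&2&2&4&4&4&2&2
\end{array}
\]
Number them from $1$ to $8$. The lines containing at least two points, traversed in the direction of the corresponding vector, are:
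\begin{itemize}
\item for $v_0$: $1\to2$, \ $5\to8$, \ $6\to7$;
\item for $v_1$: $1\to5$, \ $2\to3\to4$, \ $7\to8$;
\item for $v_2$: $2\to7$, \ $3\to8$, \ $4\to5\to6$.
\end{itemize}
So $A$ is acyclic.

Put $w_1:=1$. Each $w_i$ depends only on $\pi_ix$. The sums $S_i$ of $w_i^2$ over $\pi_iA$ are $S_0=101$, $S_1=4$ and $S_2=25$, while $\sum_Aw_0w_1w_2=101$. Let $\xi$ have the law $\mu:=w_0w_1w_2/101$. Gibbs' inequality gives $H(\pi_i\xi)\le\E\log(S_i/w_i(\xi)^2)$. Summing, we obtain
\begin{equation}\label{viol}
h_0:=\sum_{i=0}^2H(\pi_i\xi)\le2H(\xi)+\log\frac{100}{101}<2H(\xi).
\end{equation}
\end{examp}

\begin{thm}
If $L\subset\R^2$ consists of three positively spanning directions, then $3/2<\sigma(L)<2$.
\end{thm}

\begin{pf}
By Theorem \ref{main} it suffices to prove that $\alpha(L)>3/2$. We keep the notation of Example \ref{eight}. Let $T$ be the automorphism of $\Z^2$ which permutes the $v_i$ cyclically. Let $j$ be a large multiple of $101$ and $k:=6^{3j}$.

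Consider the words $(x_1,\dots,x_{3j})$ made of three blocks of length $j$, with letters from $A$, $TA$ and $T^2A$, respectively. We require the letter frequencies in each block to be exactly those given by the corresponding image of $\mu$. Let $G$ be the set of the points $\sum_l6^{3j-l}x_l$.

On each of the three alphabets, the values of each $\pi_i$ differ by at most $5$. So distinct words give distinct points. Moreover, if two points have the same $\pi_i$, their letters differ by $d_lv_i$ with integers $|d_l|\le5$. The sign of $\sum_l6^{3j-l}d_l$ is that of the first nonzero $d_l$. Hence $G$ is acyclic for the lexicographic order.

The diameter of $G$ and the norms of its points are at most $2k$. The usual count of words with given frequencies \cite[Section 11.1]{CT} gives
\[
\log|G|=3jH(\xi)+o(j),\qquad|\pi_iG|\le e^{jh_0}\quad(i=0,1,2).
\]

Let $t_0,t_1,t_2$ be independent and uniform in $[1,2]$, and put $\delta:=(jk^2e^{jh_0})^{-1}$. For $u\in\{1,\dots,k\}^3$ and $z\in G$ define
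\[
y(u,z):=\frac1k\sum_{i=0}^2u_it_iv_i+\frac z{4k^2}.
\]
Call $(u,z)$ bad if $|\pi_i(y(u',z')-y(u,z))|<2\delta$ for some $i$ and some $(u',z')$ with $u'-u\notin\Z e_i$.

Fix $(u,z)$ and $i$. This inequality depends on $(u',z')$ only through $\pi_iz'$ and the nonzero vector $g:=(u'_l-u_l)_{l\ne i}\in\Z^2$. Its probability is at most $4k\delta/\|g\|_\infty$, and the sum of $1/\|g\|_\infty$ over the possible $g$ is at most $8k$. So $(u,z)$ is bad with probability at most $96k^2e^{jh_0}\delta=96/j$. Fix $t_0,t_1,t_2$ for which at least half of the pairs are not bad, and order these pairs lexicographically.

Take two distinct such pairs for which $y(u',z')-y(u,z)$ is at distance less than $\delta$ from $\R_+v_i$. Then $u'-u=ae_i$ for an integer $a$. If $a<0$, the distance would be at least $1/k-1/(2k)>\delta$. If $a>0$, then $(u',z')$ comes later. If $a=0$, the integer vector $z'-z$ is within $4/j$ of $\R_+v_i$, so it lies on this ray, and again $(u',z')$ comes later.

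We have thus found an $(L,\delta)$-packing of length at least $k^3|G|/2$ in a fixed ball. Letting $j\to\infty$ and using (\ref{viol}), we get
\[
\alpha(L)\ge\frac{9\log6+3H(\xi)}{6\log6+h_0}>\frac32.
\]
\end{pf}

\section{Conclusions}

Directional minima with respect to a positively spanning set obey Sard's theorem under strictly less smoothness than critical points do. For a finite set, a whole derivative is gained exactly when two of the directions are opposite. In all other cases the gain is a proper fraction of a derivative.

We have not computed this fraction in closed form. In particular, we do not know its value for three directions in the plane, nor whether the factor $\log n$ in Theorem \ref{main} (iv) can be removed. The behavior at $s=\sigma(L)$ in case (iii) is also left open, as is the exact threshold for infinite sets with $\alpha(L)<n-1$.

\begin{thebibliography}{99}
\small
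\bibitem{AFG} D. Azagra, J. Ferrera, J. G\'omez-Gil, Nonsmooth Morse--Sard theorems, arXiv:1605.01513.
\bibitem{Bates} S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993), 279--283.
\bibitem{CDF} T. Chelmu\c{s}, M. Durea, E.-A. Florea, Directional Pareto efficiency: concepts and optimality conditions, J. Optim. Theory Appl. 182 (2019), 336--365.
\bibitem{CT} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.
\bibitem{DP} A. Daniilidis, C. H. J. Pang, Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.
\bibitem{Davis} C. Davis, Theory of positive linear dependence, Amer. J. Math. 76 (1954), 733--746.
\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013), 532--569.
\bibitem{FKR} A. Ferone, M. V. Korobkov, A. Roviello, On some universal Morse--Sard type theorem, arXiv:1706.05266.
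\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, T. Tao, On a conjecture of Marton, Ann. of Math. 201 (2025), 515--549.
\bibitem{GL} W. T. Gowers, J. Long, The length of an $s$-increasing sequence of $r$-tuples, arXiv:1609.08688.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005), 1261--1282.
\bibitem{GK} L. Guth, N. H. Katz, Algebraic methods in discrete analogs of the Kakeya problem, Adv. Math. 225 (2010), 2828--2839.
\bibitem{Kucera} M. Ku\v{c}era, Hausdorff measures of the set of critical values of functions of the class $C^{k,\lambda}$, Comment. Math. Univ. Carolinae 13 (1972), 333--350.
\bibitem{Moreira} C. G. T. de A. Moreira, Hausdorff measures and the Morse--Sard theorem, Publ. Mat. 45 (2001), 149--162.
\bibitem{Morse} A. P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939), 62--70.
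\bibitem{Norton} A. Norton, A critical set with nonnull image has large Hausdorff dimension, Trans. Amer. Math. Soc. 296 (1986), 367--376.
\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996), 587--600.
\bibitem{TWY} J. Tidor, V. Y. Wang, B. Yang, 1-color-avoiding paths, special tournaments, and incidence geometry, arXiv:1608.04153.
\bibitem{Whitney} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514--517.
\end{thebibliography}

\end{document}
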